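\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\RR{\mathbb R}
\newcommand\ZZ{\mathbb Z}
\newcommand\YY{\mathbb Y}
\newcommand\ii{\mathbf i}
\newcommand\cE{\mathcal E}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Independent GUE limits on rail yard graphs]{A short proof of the
independent GUE limit for dimers on rail yard graphs with separated weights}
\author{Claude}
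\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Z.~Li's theorem that dimers near the empty right
boundary of a rail yard graph converge to independent GUE minor processes when
the edge weights are well separated. The graph has $N$ columns, none of type
$(R,-)$, its left boundary partition has parts $O(N)$, and its weights stay away
from the poles of the partition function. Independence follows from one
inequality for Schur polynomials. The GUE limit follows from the
Harish-Chandra--Itzykson--Zuber formula and the classical central limit theorem.
Separation of order $o(N^{-2})$ suffices in place of exponential separation, and
the left boundary need not be piecewise constant.
\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be an infinite Hermitian matrix whose entries on and above the diagonal
are independent standard Gaussians, real on the diagonal and complex above it,
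so that $\EE|H_{ij}|^2=1$. This is the Gaussian Unitary Ensemble (GUE). The
spectra of its upper left corners form the GUE minor process.

A dimer covering, or perfect matching, pairs each vertex of a graph with one of
its neighbors. In large planar dimer models the GUE minor process appears where
the frozen boundary touches the boundary of the domain. Johansson and Nordenstam
\cite{JN} proved this for the Aztec diamond, and Okounkov and Reshetikhin
\cite{OR} for plane partitions. Uniform lozenge tilings of sawtooth domains were
treated by Gorin and Panova \cite{GP} using steepest descent, and by Novak
\cite{No} using monotone Hurwitz numbers. See \cite{BL} for square-hexagon
lattices and \cite{AG} for lozenge tilings of general domains. Periodic weights
can produce several correlated GUE minor processes \cite{Mk}, or a marked one
\cite{BB}.

Rail yard graphs, introduced in \cite{BBCCR}, realize Schur processes as dimer
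models. Li \cite{Li} found that exponentially separated weights on these graphs
produce any finite number of independent GUE limits. We reprove this in the
following form; the terms are defined in Section~\ref{s:back}.

\begin{theorem}\label{main}
Consider rail yard graphs with $N\to\infty$ columns, none of type $(R,-)$, with
empty right boundary and a left boundary partition whose parts are $O(N)$. Let
the $(L,-)$ columns carry a fixed number of weights $y_1>\dots>y_n$, each on a
positive proportion of the columns. Suppose that the ratios $y_{h+1}/y_h$, and
the products of $y_2$ with the weights of the plus columns, are uniformly
$o(N^{-2})$, and that the weights stay away from the poles of the partition
function \textup{(}Assumption~\ref{ass}\textup{)}. Then:
\begin{enumerate}
\item The particles split into $n$ blocks whose joint law, on the whole graph,
is within $o(1)$ of a product measure in total variation.
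\item Fix the types and colors of finitely many columns at the right boundary,
and suppose that the variances $v_h$ in \eqref{v} converge to $\sigma_h^2\ge0$.
In these columns the centered and rescaled blocks converge jointly to the
corresponding levels of $n$ independent GUE minor processes, the $h$th
multiplied by $\sigma_h$.
\end{enumerate}
\end{theorem}

The precise statements are Propositions \ref{p:stack}, \ref{p:mom} and
\ref{p:gue}. The last two contain Propositions 5.2 and 6.1 of \cite{Li}, which
make up the main theorem there. We correct the normalizing constants of
\cite{Li} and state two bounds on the weights that are used there tacitly; see
Appendix~\ref{s:app}.

The splitting into blocks, the auxiliary graph attached to each block, and the
approximate factorization of the partition function are all due to Li. The
present proof differs in three places.
\begin{itemize}
\item In \cite{Li} the factorization comes from expanding a Schur polynomial
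over cosets of the symmetric group and showing, as in \cite{Li18}, that one term
dominates. We use an upper bound obtained by cutting a tableau in two.
\item In \cite{Li} independence is extracted from Schur generating functions by
differential operators. We stack configurations of the auxiliary graphs on top
of one another. This is a weight-preserving injection, so comparing partition
functions already compares the two measures.
\item In \cite{Li} the GUE limit rests on Novak's asymptotic expansion of the
Harish-Chandra--Itzykson--Zuber integral. We keep Novak's reduction to that
integral \cite[Proposition~2]{No}, but evaluate it at imaginary arguments, where
the central limit theorem for independent variables is enough.
\end{itemize}
No result of \cite{Li,Li18} is used, and no asymptotic result on Schur
polynomials, matrix integrals or tilings is quoted.

Section~\ref{s:back} describes the model and lists the classical identities we
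need. Section~\ref{s:fact} factorizes the partition function,
Section~\ref{s:ind} deduces independence, and Section~\ref{s:gue} proves the GUE
limit. Appendix~\ref{s:app} compares our statements with those of \cite{Li}.

\section{Background}\label{s:back}

In this section we fix notation, recall the exact formulas used later, and state
our assumptions. We write $[a..b]=[a,b]\cap\ZZ$ and $[b]=[1..b]$.

\subsection{Partitions}
Let $\YY_k$ be the set of partitions $\mu=(\mu_1\ge\dots\ge\mu_k\ge0)$. For
$\mu\in\YY_k$ put $|\mu|=\sum_i\mu_i$ and $\ell(\mu)=(\mu_i+k-i)_{i\in[k]}$. We
write $\nu\prec\mu$ if $\mu/\nu$ is a horizontal strip, that is, if
$\mu_i\ge\nu_i\ge\mu_{i+1}$ for all $i$. We write $\nu\prec'\mu$ if $\mu/\nu$ is
a vertical strip.

The Schur polynomial $s_{\mu/\nu}$ is the generating function of semistandard
tableaux of shape $\mu/\nu$. The following facts are in
\cite[Sections I.3 and I.5]{Mac}. In $k$ variables, $s_\mu$ vanishes if $\mu$
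has more than $k$ nonzero parts, and otherwise equals
$\det(x_i^{\ell_j(\mu)})/\Delta(x)$, where $\Delta(x)=\prod_{i<j}(x_i-x_j)$. On
$\YY_k$, the value $s_\mu(1^k)$ is proportional to $\Delta(\ell(\mu))$. For
finite lists $X,Y$ of positive numbers and for $y>0$,
\begin{align}
\sum_\nu s_\nu(X)s_{\mu/\nu}(Y)&=s_\mu(X,Y),\label{branch}\\
\sum_\nu s_\nu(X)s_{\nu/\mu}(Y)&=s_\mu(X)\prod_{x\in X,\,y\in Y}\frac1{1-xy}
\qquad\text{if all }xy<1,\label{cauchy}\\
\sum_{\nu:\,\mu\prec'\nu}s_\nu(X)\,y^{|\nu|-|\mu|}
&=s_\mu(X)\prod_{x\in X}(1+xy).\label{pieri}
\end{align}

\subsection{Spectra of unitarily invariant matrices}
For a Hermitian matrix $B$, let $B[k]$ be its upper left $k\times k$ corner and
$\spec B$ its decreasing list of eigenvalues. The law of the GUE corner $H[k]$
is characterized by $\EE e^{\ii\Tr(AH[k])}=e^{-\Tr A^2/2}$ for Hermitian $A$.
For $\mu\in\YY_k$ let
\[
Q_\mu=U\diag(\ell(\mu))U^*,
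\]
where $U$ is Haar distributed on $U(k)$, and independent of $\mu$ if $\mu$ is
random. We quote two classical formulas. The second is needed only to pass from
one column to several.

\begin{lemma}[\cite{HC,IZ}]\label{hciz}
For fixed $\mu\in\YY_k$ and $a\in\RR^k$,
\[
\EE\,e^{\ii\sum_pa_p(Q_\mu)_{pp}}
=\frac{s_\mu(e^{\ii a_1},\dots,e^{\ii a_k})}{s_\mu(1^k)}
\prod_{p<p'}\frac{e^{\ii a_p}-e^{\ii a_{p'}}}{\ii(a_p-a_{p'})},
\]
where a factor with $a_p=a_{p'}$ is defined by continuity.
\end{lemma}

\begin{lemma}[{\cite[Proposition 4.2]{Ba}}]\label{corner}
For fixed $\mu\in\YY_k$ with $k\ge2$, the vector $\spec Q_\mu[k-1]$ has density
proportional to $\Delta$ on the box
$\prod_{i<k}[\ell_{i+1}(\mu),\ell_i(\mu)]$.
\end{lemma}

\subsection{Rail yard graphs and dimer coverings}
Give each column $i\in[N]$ a type in $\{L,R\}\times\{+,-\}$ and a weight
$x_i>0$. The rail yard graph has vertex set $[1..2N+1]\times(\ZZ+\frac12)$. The
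vertex $(2i,r)$ is joined to $(2i\pm1,r)$ by edges of weight $1$. It also has
one diagonal edge of weight $x_i$, which goes to $(2i-1,r\pm1)$ for type
$(L,\pm)$ and to $(2i+1,r\pm1)$ for type $(R,\pm)$. As in \cite{Li}, type
$(R,-)$ is excluded throughout. We speak of \emph{plus} and \emph{minus}
columns according to the sign.

A dimer covering is a matching that uses finitely many diagonal edges and covers
every vertex with abscissa in $[2..2N]$. Its weight is the product of its edge
weights. A vertex with odd abscissa is a \emph{particle} if it is matched to its
left, or if it lies on the left boundary and is uncovered. Fix a partition
$\lambda$. We require the particles to have heights $\lambda_j-j+\frac12$ on the
left boundary and $-j+\frac12$ on the right boundary, $j\ge1$.

The particles with abscissa $2t+1$ then have heights $\lambda^t_j-j+\frac12$ for
a partition $\lambda^t$. By \cite[Section 3]{BBCCR}, this identifies coverings
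with sequences $\lambda=\lambda^0,\lambda^1,\dots,\lambda^N=\emptyset$ such that
\[
\lambda^i\prec\lambda^{i-1}\ \text{ for type }(L,-),\qquad
\lambda^{i-1}\prec\lambda^i\ \text{ for }(L,+),\qquad
\lambda^{i-1}\prec'\lambda^i\ \text{ for }(R,+).
\]
The weight becomes $\prod_ix_i^{D_i}$, where $D_i$ is the number of boxes added
or removed in column $i$. We call these sequences \emph{configurations}. Let $Z$
be their total weight, and let $\PP$ be the probability measure proportional to
the weight.

\subsection{Schur generating functions}
Let $X_t$ be the list of weights of the minus columns in $[t+1..N]$, and let
$k(t)$ be its length. We always assume that $\lambda\in\YY_{k(0)}$, and that
$x_iw<1$ whenever $i$ has type $(L,+)$ and $w\in X_i$. Put
\[
z_i(w)=\frac1{1-x_iw},\qquad z_i(w)=1+x_iw,\qquad z_i(w)=1
\]
for types $(L,+)$, $(R,+)$, $(L,-)$ respectively. Let $\zeta_i(w)$ be a random
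variable with $\EE u^{\zeta_i(w)}=z_i(uw)/z_i(w)$. In the three cases it is
geometric, Bernoulli, and zero. The next lemma is standard for Schur processes.

\begin{lemma}\label{basic}
The total weight of the partial configurations
$\mu=\lambda^t,\dots,\lambda^N=\emptyset$ is
\begin{equation}\label{Z}
Z_t(\mu)=s_\mu(X_t)\prod_{i>t}\prod_{w\in X_i}z_i(w).
\end{equation}
In particular $0<Z=Z_0(\lambda)<\infty$, and $\lambda^t\in\YY_{k(t)}$ in every
configuration. Moreover:
\begin{enumerate}
\item For a plus column $i$, the variable $D_i$ is distributed as a sum of
independent variables $\zeta_i(w)$, $w\in X_i$.
\item Write $X_t=(w_1,\dots,w_k)$ and $X_0=(X',X_t)$. For complex $|u_p|\le1$,
\[
\EE\,\frac{s_{\lambda^t}(u_1w_1,\dots,u_kw_k)}{s_{\lambda^t}(X_t)}
=\frac{s_\lambda(X',u_1w_1,\dots,u_kw_k)}{s_\lambda(X_0)}
\prod_{i\le t}\prod_{p\le k}\EE u_p^{\zeta_i(w_p)}.
\]
\end{enumerate}
\end{lemma}

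\begin{proof}
Formula \eqref{Z} follows by downward induction on $t$, using \eqref{branch},
\eqref{cauchy} or \eqref{pieri} with the single variable $y=x_{t+1}$. For (1),
multiply $x_i$ by $u\in(0,1]$ in $Z$ and divide by $Z$.

For (2), let $W(\mu)$ be the total weight of the partial configurations
$\lambda=\lambda^0,\dots,\lambda^t=\mu$. It does not depend on $X_t$. The
probability that $\lambda^t=\mu$ is proportional to $W(\mu)s_\mu(X_t)$, and the
identity $\sum_\mu W(\mu)Z_t(\mu)=Z$ reads
\[
\sum_\mu W(\mu)s_\mu(X_t)=s_\lambda(X',X_t)\prod_{i\le t}\prod_{w\in X_i}z_i(w).
\]
This remains true with $u_pw_p$ in place of $w_p$ for $u_p\in(0,1]$. Both sides
are power series in $u$ with nonnegative coefficients, so it holds for all
$|u_p|\le1$. Divide by the value at $u=(1,\dots,1)$.
\end{proof}

\subsection{Boundary conditions and edge weights}
Let $y_1>\dots>y_n$ be the distinct weights of the minus columns. A minus column
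of weight $y_h$ has \emph{color} $h$, and every plus column has color $1$. Let
$k_h(t)$ be the number of minus columns of color $h$ in $[t+1..N]$, and put
$N_h=k_h(0)$. Cut $\lambda^t$ into consecutive \emph{blocks},
\[
\lambda^t=(\lambda^{t,1},\dots,\lambda^{t,n}),\qquad
\lambda^{t,h}\in\YY_{k_h(t)}.
\]
The separation of the weights is measured by
\[
q=\max\bigl(\{y_{h+1}/y_h:h<n\}\cup\{x_iy_2:i\text{ a plus column}\}\bigr),
\]
with $q=0$ if $n=1$. The types, the weights and $\lambda$ may all depend on $N$.

\begin{assumption}\label{ass}
The number $n$ is fixed, and there is a constant $c>0$ such that, as
$N\to\infty$,
\begin{enumerate}
\item $N_h\ge cN$ for all $h$, and $\lambda_1\le N/c$;
\item $x_iw\le1-c$ whenever $i$ has type $(L,+)$ and $w\in X_i$;
\item $N^2q\to0$.
\end{enumerate}
\end{assumption}

By (2), each moment of $\zeta_i(w)$ is bounded uniformly in $N$, $i$ and
$w\in X_i$.

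\section{Factorization of the partition function}\label{s:fact}

In this section we bound $Z$ by a product of $n$ partition functions, one for
each color.

\begin{lemma}\label{ineq}
Let $(\alpha,\beta)$ be a partition whose first $m$ parts form $\alpha$. Let $X$
be a list of $m$ positive numbers, and $Y$ a list of positive numbers with
$\max Y<\min X$. Then
\[
s_{(\alpha,\beta)}(X,Y)\le s_\alpha(X)\,s_\beta(Y)
\prod_{x\in X,\,y\in Y}\frac1{1-y/x}.
\]
\end{lemma}

This inequality expresses the classical fact that an irreducible highest weight
module is a quotient of a generalized Verma module (see \cite{Le}). Here is a
direct proof.

\begin{proof}
Expand the left side by \eqref{branch}. Only partitions $\nu\subset\alpha$
contribute, because $X$ has $m$ entries. Cutting a tableau below row $m$ gives
$s_{(\alpha,\beta)/\nu}(Y)\le s_{\alpha/\nu}(Y)s_\beta(Y)$. Hence
\[
s_{(\alpha,\beta)}(X,Y)\le
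s_\beta(Y)\sum_{\nu\subset\alpha}s_\nu(X)s_{\alpha/\nu}(Y).
\]
Take complements in the $m\times\alpha_1$ rectangle:
$\tilde\nu_i=\alpha_1-\nu_{m+1-i}$. The determinant formula gives
$s_\nu(X)=P\,s_{\tilde\nu}(X^{-1})$ with $P=\prod_{x\in X}x^{\alpha_1}$.
Rotating tableaux by $180^\circ$ and reversing the alphabet gives
$s_{\alpha/\nu}=s_{\tilde\nu/\tilde\alpha}$. So by \eqref{cauchy} the last sum
is at most
\[
P\sum_\kappa s_\kappa(X^{-1})s_{\kappa/\tilde\alpha}(Y)
=P\,s_{\tilde\alpha}(X^{-1})\prod_{x,y}\frac1{1-y/x}
=s_\alpha(X)\prod_{x,y}\frac1{1-y/x}.\qedhere
\]
\end{proof}

Let $G_h$ be the rail yard graph formed by the columns of color $h$, with left
boundary $\lambda^{0,h}$ and empty right boundary. Let $Z^{(h)}$ be its
partition function and $\PP_h$ its dimer measure. We index a configuration of
$G_h$ by all $t\in[0..N]$, letting it stand still at columns of other colors.
Its $t$th partition then lies in $\YY_{k_h(t)}$.

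\begin{lemma}\label{fact}
We have $Z^{(1)}\cdots Z^{(n)}\ge(1-N^2q)\,Z$.
\end{lemma}

\begin{proof}
We may assume $q<1$. Write each partition function by \eqref{Z}, and apply
Lemma~\ref{ineq} $n-1$ times to the symmetric polynomial $s_\lambda(X_0)$. This
gives
\[
\frac{Z^{(1)}\cdots Z^{(n)}}Z\ \ge\
\prod_{g<h}\Bigl(1-\frac{y_h}{y_g}\Bigr)^{N_gN_h}
\prod_{i\text{ plus}}\ \prod_{w\in X_i,\ w\ne y_1}\frac1{z_i(w)}.
\]
There is at most one factor for each pair of columns, and each factor is at
least $1-q$.
\end{proof}

\section{Independence}\label{s:ind}

In this section we turn Lemma~\ref{fact} into a statement about the whole
configuration. The first proposition holds for every $N$, without
Assumption~\ref{ass}.

\begin{proposition}\label{p:stack}
There is an event $\cE$ with $\PP(\cE)\ge1-N^2q$ such that, given $\cE$, the $n$
sequences $(\lambda^{t,h})_{t\in[0..N]}$ are independent with laws
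$\PP_1,\dots,\PP_n$. In particular their joint law is within $N^2q$ of
$\PP_1\otimes\dots\otimes\PP_n$ in total variation.
\end{proposition}

\begin{proof}
Take a configuration $(\mu^{t,h})_t$ of each $G_h$, and stack them:
$\mu^t=(\mu^{t,1},\dots,\mu^{t,n})$. We check that this is a configuration of
the original graph.

By interlacing, every part of $\mu^{t,h}$ is at least the last part of
$\lambda^{0,h}$. For $h\ge2$, every part is also at most the first part of
$\lambda^{0,h}$, since $G_h$ has no plus columns. Hence $\mu^t$ is a partition.

At a plus column only the top block changes, so $\mu^t/\mu^{t-1}$ is the strip
$\mu^{t,1}/\mu^{t-1,1}$. At a minus column of color $h$ we need
$\mu^{t-1}_j\ge\mu^t_j\ge\mu^{t-1}_{j+1}$. For the rows of $\mu^t$ in block $h$,
this is the relation $\mu^{t,h}\prec\mu^{t-1,h}$. For the rows above it
$\mu^t_j=\mu^{t-1}_j$, and for the rows below it $\mu^t_j=\mu^{t-1}_{j+1}$, so
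the inequalities hold there too.

At each column only the block of that color changes, so the weight of $(\mu^t)$
is the product of the $n$ weights. Thus stacking is a weight-preserving
injection. Let $\cE$ be its image. Then $\PP(\,\cdot\mid\cE)$ is the product
measure, and $\PP(\cE)=Z^{(1)}\cdots Z^{(n)}/Z$. Apply Lemma~\ref{fact}.
\end{proof}

In \cite{Li} independence is formulated through moments, with an exponentially
small error. That form follows from the Cauchy--Schwarz inequality; it is not
needed for the GUE limit. For $t\in[0..N]$ let
\[
A_{h,p}=\sum_{j\text{ a row of block }h}\bigl(\lambda^t_j+k(t)-j\bigr)^p.
\]

\begin{proposition}\label{p:mom}
Suppose that Assumption~\ref{ass} holds and $q\le e^{-cN}$. For fixed positive
integers $p_1,\dots,p_r$, not necessarily distinct, and uniformly in $t$,
\[
\EE\prod_{j=1}^r\sum_{h=1}^nA_{h,p_j}
=\bigl(1+O(e^{-cN/3})\bigr)\sum_{\phi:[r]\to[n]}\ \prod_{h=1}^n
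\EE\prod_{j:\,\phi(j)=h}A_{h,p_j}.
\]
Moreover, for each $\phi$ the summand on the right differs from
$\EE\prod_jA_{\phi(j),p_j}$ by $O(e^{-cN/3})$.
\end{proposition}

\begin{proof}
We have $\lambda^t_1\le\lambda_1+\sum_{i\text{ plus}}D_i$. By
Lemma~\ref{basic}(1) and Minkowski's inequality, each $L^p$ norm of
$\lambda_1^t$, $p<\infty$, is $O(N^2)$. So any fixed monomial $F$ in the
$A_{h,p}$ has $\|F\|_2\le N^{O(1)}$, and
\[
\bigl|\EE[F\mid\cE]-\EE F\bigr|=\frac{|\Cov(F,\mathbf 1_\cE)|}{\PP(\cE)}
\le\|F\|_2\sqrt{\frac{1-\PP(\cE)}{\PP(\cE)}}\le N^{O(1)}e^{-cN/2}.
\]
Apply this to $\prod_jA_{\phi(j),p_j}$ and to its $n$ factors, one per block,
which are independent given $\cE$. This proves the second assertion. Summing
over $\phi$ gives the first, with an additive error. If $k(t)\ge2$ the left side
is at least $1$, so the error is also relative. If $k(t)\le1$ then at most one
block is nonempty, and there is no error.
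\end{proof}

\section{Convergence to GUE minor processes}\label{s:gue}

In this section we prove the second part of Theorem~\ref{main}. Fix $d\ge0$, and
let $t=t(N)\in[0..N-d]$ be such that the numbers
\begin{equation}\label{window}
k_{h,j}=k_h(t+j),\qquad h\in[n],\ j\in[0..d],
\end{equation}
do not depend on $N$. The main example is $t=N-d$, with the types and colors of
the last $d$ columns fixed. Then $k_{h,j}$ takes every value from $k_{h,0}$ down
to $0$. Colors with $k_{h,0}=0$ have empty blocks in these columns and are
omitted below.

Let $\tau_h^2$ be the variance of the uniform measure on the $N_h$ numbers
$\ell_i(\lambda^{0,h})/N_h$. Define
\begin{align}
m_h&=\frac{|\lambda^{0,h}|}{N_h}
+\mathbf 1_{h=1}\sum_{i\le t}\EE\zeta_i(y_1),\label{m}\\
v_h&=\tau_h^2-\frac1{12}
+\frac{\mathbf 1_{h=1}}{N_1}\sum_{i\le t}\Var\zeta_i(y_1).\label{v}
\end{align}
Here $\zeta_i(y_1)$ has mean $x_iy_1/(1\mp x_iy_1)$ and variance
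$x_iy_1/(1\mp x_iy_1)^2$, with the upper sign for type $(L,+)$ and the lower
sign for $(R,+)$.

\begin{proposition}\label{p:gue}
Suppose that Assumption~\ref{ass} holds, that the numbers \eqref{window} do not
depend on $N$, and that $v_h\to\sigma_h^2$ with $\sigma_h\ge0$. Let
$H_1,\dots,H_n$ be independent GUE matrices. Then, in distribution,
\[
\left(\frac{\lambda^{t+j,h}-m_h}{\sqrt{N_h}}\right)_{h\in[n],\,j\in[0..d]}
\longrightarrow
\bigl(\sigma_h\spec H_h[k_{h,j}]\bigr)_{h\in[n],\,j\in[0..d]},
\]
where $m_h$ is subtracted from every part.
\end{proposition}

The hypothesis on $v_h$ always holds along subsequences. Indeed $v_h$ is
bounded, and the formula $\tau_h^2=N_h^{-4}\sum_{i<j}(\ell_i-\ell_j)^2$ gives
\begin{equation}\label{pos}
v_h\ge\frac1{N_h^4}\sum_{i<j}\bigl(\lambda^{0,h}_i-\lambda^{0,h}_j\bigr)^2
-\frac1{12N_h^2}.
\end{equation}
So if we only know that $\liminf v_h>0$ for each $h$, then dividing by
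$\sqrt{N_hv_h}$ gives independent standard GUE minor processes along the full
sequence.

By Proposition~\ref{p:stack}, it is enough to treat one color $h$ under $\PP_h$.
For the rest of the section we work under this measure and write
\[
M=N_h,\quad\alpha=\lambda^{0,h},\quad\mu^j=\lambda^{t+j,h},\quad
k_j=k_{h,j},\quad k=k_0.
\]
We drop the index $h$ from $y,\tau,m,v,\sigma$. Put $\zeta_i=\zeta_i(y_1)$ if
$h=1$, and $\zeta_i=0$ otherwise.

We use the central limit theorem in the following form. If $\Sigma$ is a sum of
$O(M)$ independent centered variables with uniformly bounded third absolute
moments, then for fixed real $a$,
\begin{equation}\label{clt}
\EE e^{\ii a\Sigma/\sqrt M}=e^{-a^2\Var(\Sigma)/(2M)}+o(1).
\end{equation}

\subsection{One column}
Let $\bar\ell=|\alpha|/M+(M-1)/2$ be the mean eigenvalue of $Q_\alpha$. The next
lemma is known, and \cite[Theorem 7]{MM} is a quantitative version. We prove it
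by the familiar device of orthonormalizing Gaussian vectors.

\begin{lemma}\label{diagonal}
For fixed $a\in\RR^k$,
\[
\EE\exp\Bigl(\ii\sum_{p\le k}a_p\frac{(Q_\alpha)_{pp}-\bar\ell}{\sqrt M}\Bigr)
=e^{-\tau^2|a|^2/2}+o(1).
\]
\end{lemma}

\begin{proof}
Let $b_i=(\ell_i(\alpha)-\bar\ell)/M$ and $B=\diag(b_1,\dots,b_M)$. The $b_i$
are bounded by Assumption~\ref{ass}(1), and $\sum b_i=0$, $\sum b_i^2=M\tau^2$.
Let $G$ be an $M\times k$ matrix of independent standard complex Gaussians. The
matrix $G(G^*G)^{-1/2}$ has orthonormal columns, and its law is invariant under
left multiplication by $U(M)$. So it is distributed as $k$ columns of a Haar
unitary matrix, and
\[
\frac{Q_\alpha[k]-\bar\ell I}{\sqrt M}\ \overset d=\ S^{-1/2}TS^{-1/2},
\qquad S=\frac{G^*G}M,\quad T=\frac{G^*BG}{\sqrt M}.
\]
By the law of large numbers $S\to I$ in probability, and each entry of $T$ has
mean square $\tau^2=O(1)$. Hence $S^{-1/2}TS^{-1/2}-T\to0$ in probability. The
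diagonal entries $T_{pp}=M^{-1/2}\sum_ib_i(|G_{ip}|^2-1)$ are independent, and
\eqref{clt} applies to each.
\end{proof}

\begin{lemma}\label{one}
The vector $(\ell(\mu^0)-m)/\sqrt M$ converges in distribution to
$\sigma\spec H[k]$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{basic}(2) to $G_h$ with $u_p=e^{\ii a_p}$. All minus weights
equal $y$, which cancels from the ratios of Schur polynomials by homogeneity.
Rewrite these ratios by Lemma~\ref{hciz}, at $a\in\RR^k$ on the left and at
$(a,0,\dots,0)\in\RR^M$ on the right. The result is
\begin{equation}\label{key}
\EE e^{\ii\sum_pa_p(Q_{\mu^0})_{pp}}\cdot
\prod_{p}\Bigl(\frac{e^{\ii a_p}-1}{\ii a_p}\Bigr)^{M-k}
=\EE e^{\ii\sum_pa_p(Q_\alpha)_{pp}}\cdot
\prod_{p}\prod_{i\le t}\EE e^{\ii a_p\zeta_i},
\end{equation}
where $p$ runs over $[k]$. Without the $\zeta_i$, this is
\cite[Proposition~2]{No}. Note that $(e^{\ii a_p}-1)/(\ii a_p)$ is the
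characteristic function of the uniform law on $[0,1]$.

Replace $a$ by $a/\sqrt M$, and put
$g(m',v')=\exp\bigl(\ii m'\sum_pa_p/\sqrt M-v'|a|^2/2\bigr)$. By \eqref{clt} and
Lemma~\ref{diagonal}, the last three of the four factors in \eqref{key} are
$1+o(1)$ times
\[
g\Bigl(\frac{M-k}2,\frac1{12}\Bigr),\qquad g(\bar\ell,\tau^2),\qquad
g\Bigl(\sum_{i\le t}\EE\zeta_i,\ \frac1M\sum_{i\le t}\Var\zeta_i\Bigr).
\]
The errors are relative because the three variances are bounded. So the first
factor is $(1+o(1))\,g(m+\frac{k-1}2,v)$.

Thus the matrix $K=(Q_{\mu^0}-mI)/\sqrt M$ satisfies
$\EE e^{\ii\Tr(AK)}\to e^{-\sigma^2\Tr A^2/2}$ for every real diagonal $A$. The
law of $K$ is invariant under unitary conjugation, so the same holds for every
Hermitian $A$. By L\'evy's continuity theorem, $K\to\sigma H[k]$ in
distribution. The lemma follows because eigenvalues are continuous.
\end{proof}

\subsection{Several columns}
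As in \cite{JN,OR,GP}, the lower levels are governed by their conditional law
given the top one. We use the following form of the well-known parallel between
branching and taking corners (see \cite{Ba,Ol}).

\begin{lemma}\label{floor}
Fix $\mu\in\YY_r$ with $r\ge2$. Choose $\nu\in\YY_{r-1}$, $\nu\prec\mu$, with
probability proportional to $s_\nu(1^{r-1})$. Then $\ell(\nu)$ is distributed as
the coordinatewise integer part of $\spec Q_\mu[r-1]$.
\end{lemma}

\begin{proof}
The relation $\nu\prec\mu$ says that
$\ell_{i+1}(\mu)\le\ell_i(\nu)\le\ell_i(\mu)-1$. So the cubes
$\ell(\nu)+[0,1]^{r-1}$ tile the box of Lemma~\ref{corner}. Integrate the
Vandermonde determinant over such a cube, row by row. Since $\int_x^{x+1}w^j\,dw$
is a monic polynomial of degree $j$ in $x$, the integral is $\Delta(\ell(\nu))$,
which is proportional to $s_\nu(1^{r-1})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:gue}]
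Put $\xi^j=(\ell(\mu^j)-m)/\sqrt M$ and $\eta^j=\sigma\spec H[k_j]$. The
difference $\ell(\mu^j)-\mu^j$ is bounded, so it suffices to show that
$(\xi^0,\dots,\xi^j)\to(\eta^0,\dots,\eta^j)$ in distribution for each $j\le d$.
We use induction on $j$. The case $j=0$ is Lemma~\ref{one}, and there is nothing
to add when $k_j=0$.

Suppose that $k_j=k_{j-1}$, so that $\eta^j=\eta^{j-1}$. Either column $t+j$ has
another color and $\mu^j=\mu^{j-1}$, or it is a plus column of $G_h$. In the
second case the number of added boxes has bounded mean, by Lemma~\ref{basic}(1).
In both cases $\xi^j-\xi^{j-1}\to0$ in probability.

Suppose that $k_j=r-1$, where $r=k_{j-1}\ge2$. For $x\in\RR^r$ and $U\in U(r)$
let
\[
\Phi(x,U)=\spec\bigl((U\diag(x)U^*)[r-1]\bigr).
\]
This map is continuous, and commutes with adding a constant to all coordinates
and with positive scaling. By \eqref{Z}, given $\mu^0,\dots,\mu^{j-1}$, the
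probability that $\mu^j=\nu\prec\mu^{j-1}$ is proportional to
$y^{-|\nu|}s_\nu(y,\dots,y)=s_\nu(1^{r-1})$. By Lemma~\ref{floor} we may
therefore realize this step as
\[
\xi^j=\Phi(\xi^{j-1},U)+O(M^{-1/2}),
\]
with $U$ Haar distributed and independent of $\xi^0,\dots,\xi^{j-1}$.

The limit obeys the same recursion without the error term. Indeed, conjugating
$H[k]$ by $U\oplus I_{k-r}$, with $U$ independent of $H$, preserves its law and
leaves $\eta^0,\dots,\eta^{j-1}$ unchanged. Hence
\[
(\eta^0,\dots,\eta^j)\overset d=
\bigl(\eta^0,\dots,\eta^{j-1},\Phi(\eta^{j-1},U)\bigr).
\]
The continuous mapping theorem completes the induction.
\end{proof}

Theorem~\ref{main} follows from Propositions \ref{p:stack} and \ref{p:gue}.

\appendix
\section{Comparison with the original statements}\label{s:app}

Nothing in this appendix is used in the proofs. Numbers refer to the arXiv
version of \cite{Li}.

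\subsection{Hypotheses}
Assumptions 2.15, 2.17, 2.19, 2.20 and equation (2.19) of \cite{Li} imply our
Assumption~\ref{ass}(1). They also say that $y_1$ is constant and that
$y_{h+1}/y_h$ is exponentially small in $N$. We do not need the piecewise form
of $\lambda$, or the large gaps between its values.

For the plus weights, \cite{Li} lists the condition $x_ix_j<1$
(Assumption 2.9). The argument there uses two uniform bounds. The plus weights
are treated as bounded when their interaction with $y_2,\dots,y_n$ is discarded
in Section 3.1. The products $x_ix_j$ in that condition are treated as bounded
away from $1$ in the Taylor expansions of Section 6. Both bounds are automatic
if the plus weights belong to a fixed finite set. With these bounds,
Assumption~\ref{ass} holds and $q$ is exponentially small.

Some uniformity of this kind is necessary. Take $n=1$ and $y_1=1$, and let the
only plus column be the first, with type $(L,+)$ and weight $1-N^{-2}$. The
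exact identity \eqref{key}, with $k=1$ and $a/N^2$ in place of $a$, shows that
$\lambda^{N-1}_1/N^2$ has an exponential limit law.

\subsection{Conclusions}
Proposition 5.2 of \cite{Li} is the first assertion of Proposition~\ref{p:mom}.
Proposition 6.1 of \cite{Li} is the case of one block and $d=0$ in
Proposition~\ref{p:gue}. As in its proof, we read its condition on $t$ as saying
that the number of minus columns to the right of $t$ is fixed.

If $\psi_1,\psi_2$ are the first two moments of the numbers
$\ell_i(\lambda^{0,h})/N_h$, then
$|\lambda^{0,h}|/N_h=N_h(\psi_1-\frac12)+\frac12$ and
$\tau_h^2=\psi_2-\psi_1^2$. So $m_h/N_h$ and $v_h$ correspond to the constants
$A_h$ and $B_h$ of \cite{Li}, with the following corrections.
\begin{itemize}
\item One must divide by $\sqrt{B_h}$ rather than $B_h$, and the term
$-\frac1{12}$ is present for every $h$.
\item The sums over plus columns in $A_1$ and $B_1$ need a factor $1/N_1$, and
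their Bernoulli terms come from the columns of type $(R,+)$.
\item The centering must be computed at finite $N$. Adding
$\lfloor N^{3/4}\rfloor$ to every part of $\lambda$ shifts every block by that
amount, but does not change the limiting moments.
\item A block can be degenerate. If $h\ge2$ and $\lambda^{0,h}$ is constant,
then $G_h$ has only one configuration and $\sigma_h=0$. For the piecewise
boundaries of \cite{Li}, \eqref{pos} gives $\liminf v_h>0$ whenever
$\lambda^{0,h}$ takes at least two values.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AG} A. Aggarwal and V. Gorin, Gaussian unitary ensemble in random
lozenge tilings, \emph{Probab. Theory Related Fields} 184 (2022), 1139--1166.

\bibitem{Ba} Yu. Baryshnikov, GUEs and queues, \emph{Probab. Theory Related
Fields} 119 (2001), 256--274.

\bibitem{BB} T. Berggren and N. Bradinoff, Marked GUE-corners process in doubly
periodic dimer models, arXiv:2603.27906.

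\bibitem{BBCCR} C. Boutillier, J. Bouttier, G. Chapuy, S. Corteel and
S. Ramassamy, Dimers on rail yard graphs, \emph{Ann. Inst. Henri Poincar\'e D}
4 (2017), 479--539.

\bibitem{BL} C. Boutillier and Z. Li, Limit shape and height fluctuations of
random perfect matchings on square-hexagon lattices, \emph{Ann. Inst. Fourier}
71 (2021), 2305--2386.

\bibitem{GP} V. Gorin and G. Panova, Asymptotics of symmetric polynomials with
applications to statistical mechanics and representation theory,
\emph{Ann. Probab.} 43 (2015), 3052--3132.

\bibitem{HC} Harish-Chandra, Differential operators on a semisimple Lie algebra,
\emph{Amer. J. Math.} 79 (1957), 87--120.

\bibitem{IZ} C. Itzykson and J.-B. Zuber, The planar approximation. II,
\emph{J. Math. Phys.} 21 (1980), 411--421.

\bibitem{JN} K. Johansson and E. Nordenstam, Eigenvalues of GUE minors,
\emph{Electron. J. Probab.} 11 (2006), 1342--1371.

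\bibitem{Le} J. Lepowsky, A generalization of the Bernstein--Gelfand--Gelfand
resolution, \emph{J. Algebra} 49 (1977), 496--511.

\bibitem{Li18} Z. Li, Schur function at general points and limit shape of
perfect matchings on contracting square hexagon lattices with piecewise boundary
conditions, arXiv:1807.06175.

\bibitem{Li} Z. Li, Independent GUE processes of perfect matchings on rail yard
graphs, \emph{Ann. Inst. Henri Poincar\'e Comb. Phys. Interact.} (2026),
doi:10.4171/AIHPD/230; arXiv:2407.14626.

\bibitem{Mac} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials},
2nd ed., Oxford University Press, 1995.

\bibitem{MM} E. S. Meckes and M. W. Meckes, Random matrices with prescribed
eigenvalues and expectation values for random quantum states, arXiv:1711.02710.

\bibitem{Mk} S. Mkrtchyan, Turning point processes in plane partitions with
periodic weights of arbitrary period, arXiv:1908.01246.

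\bibitem{No} J. Novak, Lozenge tilings and Hurwitz numbers,
\emph{J. Stat. Phys.} 161 (2015), 509--517; arXiv:1407.7578.

\bibitem{OR} A. Okounkov and N. Reshetikhin, The birth of a random matrix,
\emph{Mosc. Math. J.} 6 (2006), 553--566.

\bibitem{Ol} G. Olshanski, Projections of orbital measures, Gelfand--Tsetlin
polytopes, and splines, arXiv:1302.7116.

\end{thebibliography}
\end{document}
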